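# Hard Functional Calibration under Non-Probability Survey Sampling: How Many Constraints Can Bounded Weights Meet?

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional calibration weights a large non-probability sample so that it approximately reproduces, over a tensor product Sobolev space, the totals estimated from a reference probability sample of size $n_B$. We ask how many leading eigenfunctions of this space can be calibrated exactly when the weights must stay in a fixed positive range. With one auxiliary variable the answer has order $n_B/\log n_B$, which is what general theory guarantees. With two or more, the logarithm disappears and the answer has order $n_B$. In that case, calibrating $L\le n_B$ eigenfunctions requires a largest weight adjustment of exact order $(L/n_B)^{1/2}$. The results hold under Poisson and rejective sampling, with no smoothness condition on the selection mechanism. The proof also shows that $O(L)$ independent uniform points discretize the $L_1$ norm on an $L$-dimensional space of hyperbolic cross polynomials in two or more variables, improving the known bound $O(L\log L)$.

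*Keywords:* Data integration; Hyperbolic cross; Marcinkiewicz inequality; Range-restricted weights; Reproducing kernel Hilbert space.

## 1 Introduction

A non-probability sample is often much larger than any affordable probability sample, but it must be weighted before it can represent a population. A common approach is to calibrate it to a smaller reference probability sample (Chen, Li and Wu, 2020). Two properties are then desirable. The weighted totals should agree exactly with the reference totals, and no weight should be extreme (Deville and Särndal, 1992; Chen, Sitter and Wu, 2002). These requirements conflict when there are many totals, because the weights have to reproduce the sampling error of each one.

Existing methods avoid the conflict in two ways. The first relaxes the equations and balances a reproducing kernel Hilbert space (RKHS) approximately (Wong and Chan, 2018; Hirshberg, Maleki and Zubizarreta, 2019). Wang, Mao and Kim (2022) developed this approach for non-probability samples, using a tensor product Sobolev space and weights confined to a range. They suggested adding exact, or hard, constraints as future work. The second way limits the number of constraints, either to a small power of the sample size (Chan, Yam and Zhang, 2016) or to leading principal components (Cardot, Goga and Shehzad, 2017; Hazlett, 2020).

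In this paper, we determine how large the hard component can be in the setting of Wang, Mao and Kim (2022). The number of leading eigenfunctions of their kernel that bounded weights can calibrate has order $n_B/\log n_B$ for one auxiliary variable, and order $n_B$ for any fixed number $d\ge2$ of them. Thus a second auxiliary variable increases the number of constraints that can be met.

The closest mathematical results concern discretization of the $L_1$ norm, which is linked by duality to the existence of well-behaved weights (Mhaskar, Narcowich and Ward, 2001). Consider an $L$-dimensional space satisfying $\|u\|_\infty^2\le CL\|u\|_2^2$. Following Bourgain, Lindenstrauss and Milman (1989) and Talagrand (1990), it is known that $O(L\log L)$ independent points suffice (Dai, Kosov and Temlyakov, 2023). This corresponds to $n_B/\log n_B$ constraints, and it cannot be improved for general spaces. The periodic counterparts of our spaces are the hyperbolic cross polynomials. For these, Temlyakov (2018) obtained $O(L\log^{7/2}L)$ points, and Dai et al. (2019) asked whether some set of $O(L)$ points suffices. We show that $O(L)$ independent points do when $d\ge2$. To our knowledge, this is the first bound without a logarithm for independent points in this problem. Constructions that select their own nodes do not answer our question, since the reference sample is given.

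Section 2 formulates the problem, and Section 3 describes the estimator. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Material.

## 2 Motivation

### 2.1 Basic setup

The finite population is $\{(x_i,y_i):i=1,\ldots,N\}$, with $x_i\in[0,1]^d$ and mean $\bar Y_N=N^{-1}\sum_i y_i$. We observe $(x_i,y_i)$ on a non-probability sample $A$, and $x_i$ and the inclusion probability $\pi_{B,i}$ on a probability sample $B$. The sampling indicators are $\delta_{A,i}$ and $\delta_{B,i}$. Unit $i$ enters $A$ with an unknown probability $\pi_A(x_i)$, so its ideal weight is $w_i^\star=1/\pi_A(x_i)$. Throughout, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

Fix integers $d,l\ge1$. Let $\mathcal H$ be the $d$-fold tensor product of the Sobolev space $W^{l,2}[0,1]$, each factor having squared norm $\sum_{\nu<l}u^{(\nu)}(0)^2+\|u^{(l)}\|_2^2$ (Wahba, 1990, Section 1.2). Its kernel has the expansion
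$$K(x,x')=\sum_{j\ge1}\mu_j\psi_j(x)\psi_j(x'),\qquad \mu_1\ge\mu_2\ge\cdots>0,$$
where the $\psi_j$ are orthonormal in $L^2$. Put $\mathcal V_L=\operatorname{span}\{\psi_1,\ldots,\psi_L\}$.

### 2.2 Hard calibration

We say that weights $\{w_i:i\in A\}$ calibrate a linear space $\mathcal V$ if
$$\sum_{i\in A}w_iu(x_i)=\sum_{i\in B}\pi_{B,i}^{-1}u(x_i)\qquad(u\in\mathcal V).\tag{2.1}$$
Two quantities measure the cost of (2.1). The first is the smallest uniform adjustment of the ideal weights,
$$\Delta(\mathcal V)=\inf\Big\{\max_{i\in A}|w_i-w_i^\star|:\ w\text{ calibrates }\mathcal V\Big\}.$$
The second is the capacity of a range $[\underline w,\overline w]$,
$$L^\star=\sup\{L:\mathcal W_L\ne\emptyset\},\qquad \mathcal W_L=\{w\in[\underline w,\overline w]^A:\ w\text{ calibrates }\mathcal V_L\}.$$

Post-stratification shows why a logarithm is expected. With $L$ equal cells and $L$ a large multiple of $n_B/\log n_B$, some cell contains no reference unit. Equation (2.1) then forces the weights in that cell to sum to zero.

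### 2.3 Assumptions

We consider a sequence of populations and samples satisfying the following conditions.

**A1.** The $x_i$ are independent, with a common density $f$ such that $0<\underline f\le f\le\overline f<\infty$.

**A2.** Given the population, the $\delta_{A,i}$ are independent with means $\pi_A(x_i)$, and $\inf\pi_A>0$.

**A3.** Given the population, $B$ is independent of $A$. It is either a Poisson sample with probabilities $p_i$ summing to an integer $n_B$, or the rejective sample obtained by conditioning on size $n_B$. The $p_i$ may depend on $x_1,\ldots,x_N$. Both $Np_i/n_B$ and $N\pi_{B,i}/n_B$ lie in a fixed interval $[C_{B,1},C_{B,2}]\subset(0,\infty)$. Moreover, $n_B\to\infty$ and $n_B/N\to0$.

**A4.** The range is fixed, and $0<\underline w<\inf(1/\pi_A)\le\sup(1/\pi_A)<\overline w<\infty$.

Assumption A4 places the ideal weights strictly inside the range. We do not need the conditions $d/l<2$ and $N^{1/2}/n_B\to0$ of Wang, Mao and Kim (2022), or smoothness of $\pi_A$. Below, $c$ and $C$ are positive constants that depend only on $d$, $l$ and the bounds in A1–A4. Their values may change between occurrences.

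## 3 Proposed method

Choose $L$ with $\mathcal W_L\neq\emptyset$, select $\hat w\in\mathcal W_L$ without using the responses, and set
$$\hat Y=N^{-1}\sum_{i\in A}\hat w_iy_i.\tag{3.1}$$
Whether $\mathcal W_L$ is empty is a linear feasibility problem that does not involve $\pi_A$. The sets decrease in $L$, so $L^\star$ can be found by bisection. One may select $\hat w$ by minimizing $\sum_{i\in A}w_i^2$ over $\mathcal W_L$. Minimizing the objective of Wang, Mao and Kim (2022) over $\mathcal W_L$ instead combines their soft calibration with a hard component.

**Remark 1.** Those authors write $w_i=1+(N/n_A-1)r_i$, where $n_A=|A|$ and $\xi_1\le r_i\le\xi_2$. Suppose that $\xi_1>0$ and that the true density ratio stays in a compact subset of $(\xi_1,\xi_2)$. Since $N/n_A$ converges in probability, their range lies between two fixed ranges satisfying A4, with probability tending to one. Our results therefore apply to it.

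## 4 Asymptotic theory

The upper bounds use only one property of $\mathcal V_L$. Let $\hat u(k)$, $k\in\mathbb N_0^d$, be the coefficients of $u$ in the tensor product of the cosine basis $\{1,\sqrt2\cos\pi x,\sqrt2\cos2\pi x,\ldots\}$. For $k\in\mathbb Z^d$, put $[k]=\prod_{j=1}^d\max(1,|k_j|)$. A finite-dimensional space $\mathcal V$ of real continuous functions has *bandwidth* $M\ge3$ if
$$\sum_k[k]^2\hat u(k)^2\le M^2\|u\|_2^2\qquad(u\in\mathcal V).\tag{4.1}$$
Define
$$D=M(\log M)^{\max(d-1,\,1)}.$$
Section S1 shows that $\mathcal V_L$ has a bandwidth for which
$$D\asymp L\quad(d\ge2),\qquad D\asymp L\log L\quad(d=1).\tag{4.2}$$

**Lemma 1.** *Let $\mathcal V$ have bandwidth $M$. Let $z_1,z_2,\ldots$ be independent with a common density bounded by $\overline f$, and let $\eta_1,\eta_2,\ldots$ be independent uniform signs, independent of the $z_j$. Put*
$$Z_n=\sup_{u\in\mathcal V,\ \|u\|_1\le1}\Big|\sum_{j=1}^n\eta_ju(z_j)\Big|.$$
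*There is $C_0=C_0(d,\overline f)$ such that, for every $n\ge D$,*
$$E\{Z_n-C_0(nD)^{1/2}\}_+\le M^{-1}(nD)^{1/2}.$$

Lemma 1 is the main step, and it is proved in Section S2. We build a bounded function representing the random sum, one observation at a time, and stop changing the function wherever it has become large. An uncertainty principle shows that the remaining region always suffices to represent the next observation.

**Theorem 1.** *Suppose that A1–A3 hold. Each of the following bounds holds with probability tending to one.*

*(a) For nonrandom spaces $\mathcal V$ with bandwidth $M\to\infty$ and $D=O(n_B)$,*
$$\Delta(\mathcal V)\le C\{(D/n_B)^{1/2}+D/n_B\}.$$

*(b) If $d\ge2$, $L\to\infty$ and $L=O(n_B)$, then $\Delta(\mathcal V_L)\ge c(L/n_B)^{1/2}$.*

*The constants do not depend on those implicit in $O(n_B)$. In particular, if $d\ge2$, $L\to\infty$ and $L\le n_B$, then*
$$c(L/n_B)^{1/2}\le\Delta(\mathcal V_L)\le C(L/n_B)^{1/2}.$$

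The proof is in Section S3. The quantity $(L/n_B)^{1/2}$ is the Euclidean size of the sampling error in the $L$ reference means. Thus, for $d\ge2$, this error can be spread over the weights with only a constant loss in the maximum norm.

**Theorem 2.** *Suppose that A1–A4 hold. With probability tending to one,*
$$c\,n_B\le L^\star\le C\,n_B\quad\text{if }d\ge2,\qquad c\,\frac{n_B}{\log n_B}\le L^\star\le C\,\frac{n_B}{\log n_B}\quad\text{if }d=1.$$

Section S4 gives the proof. The role of $d$ can be understood as follows. The space $\mathcal V_L$ resolves boxes of volume about $(\log L)^{d-1}/L$, and there are only polynomially many dyadic boxes of that volume. When $L\asymp n_B$, each contains about $(\log n_B)^{d-1}$ reference units. This is enough to control all boxes simultaneously exactly when $d\ge2$.

**Corollary 1.** *Suppose that A1–A4 hold and $y_i=m(x_i)+\epsilon_i$ with $m\in\mathcal H$. Let the errors be independent and centered, have bounded variances, and be independent of the auxiliaries and samples. Let $d\ge2$ and $L=\lfloor cn_B\rfloor$, with $c$ from Theorem 2. Then every estimator (3.1) satisfies*
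$$\hat Y-\bar Y_N=\frac1N\sum_{i=1}^N\Big(\frac{\delta_{B,i}}{\pi_{B,i}}-1\Big)m(x_i)+O_p\Big[N^{-1/2}+\Big\{\frac{(\log n_B)^{d-1}}{n_B}\Big\}^{l}\Big].$$

The remainder is $o_p(n_B^{-1/2})$. On that scale, $\hat Y$ has the same limiting distribution as the Horvitz–Thompson estimator for $m$, although no outcome model is fitted. The next consequence of Lemma 1 does not involve surveys.

**Corollary 2.** *Let $d\ge2$, $M\ge3$, $0<\varepsilon<1$ and $\Gamma_M=\{k\in\mathbb Z^d:[k]\le M\}$. Take $n\ge C(d)\varepsilon^{-2}|\Gamma_M|$ independent uniform points $z_j\in[0,1]^d$. With probability at least $1-1/M$, every $u(x)=\sum_{k\in\Gamma_M}a_ke^{2\pi\mathrm i k\cdot x}$ satisfies*
$$(1-\varepsilon)\|u\|_1\le\frac1n\sum_{j=1}^n|u(z_j)|\le(1+\varepsilon)\|u\|_1.$$

The order in $|\Gamma_M|$ is optimal, since a nonzero $u$ vanishes at all the points when $n<|\Gamma_M|$. Both corollaries are proved in Section S5.

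## 5 Concluding remarks

For the tensor product Sobolev space, bounded positive weights can meet a number of exact constraints proportional to the reference sample size, provided there are at least two auxiliary variables. No larger order is possible, however large the non-probability sample is.

The results concern orders of magnitude for fixed $d$. Our constants deteriorate quickly with $d$, and we have not studied finite-sample performance. We do not know whether $L^\star/n_B$ converges. The proofs also do not cover cluster designs, or eigenvectors computed from the pooled sample.

# Supplementary Material

## S1 Facts about the RKHS

We use the elementary count
$$\#\{k\in\mathbb N_0^d:[k]\le t\}\asymp t\{\log(et)\}^{d-1}\qquad(t\ge1).\tag{S1.1}$$
For $d=1$, the classical eigenvalue estimate is $\mu_j\asymp j^{-2l}$. The eigenvalues of the product kernel are products of univariate ones, so (S1.1) gives $\mu_L\asymp\{(\log L)^{d-1}/L\}^{2l}$.

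For $d=1$, the interpolation identity $[L^2,W^{l,2}]_{1/l}=W^{1,2}$ (Lions and Magenes, 1972, Chapter 1) states that $\|u\|_2^2+\|u'\|_2^2\asymp\sum_j\mu_j^{-1/l}\langle u,\psi_j\rangle^2$. Also, $\sum_k[k]^2\hat u(k)^2=\hat u(0)^2+\pi^{-2}\|u'\|_2^2$. Applying these facts in each coordinate gives, for every $d$,
$$\sum_k[k]^2\hat u(k)^2\le C\sum_j\mu_j^{-1/l}\langle u,\psi_j\rangle^2.$$
Hence $\mathcal V_L$ has bandwidth $M=C\mu_L^{-1/(2l)}\asymp L/(\log L)^{d-1}$, which proves (4.2).

**Lemma S1.** *Let $\mathcal V$ have bandwidth $M$, and let $u\in\mathcal V$. With constants depending only on $d$:*

*(a) $\|u\|_\infty^2\le C_1D\|u\|_2^2$, and hence $\|u\|_\infty\le C_1D\|u\|_1$;*

*(b) if $\|u\|_2\le cM^{1/2}D^{-1}\log M$, then $\int(\cosh u-1)\le C\|u\|_2^2$.*

*Proof.* By Cauchy–Schwarz, (4.1) and (S1.1),
$$\|u\|_\infty^2\le2^d\Big(\sum_k|\hat u(k)|\Big)^2\le2^{d+1}\|u\|_2^2\sum_k\frac1{1+[k]^2/M^2}\le C_1D\|u\|_2^2.$$
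The rest of (a) follows from $\|u\|_2^2\le\|u\|_1\|u\|_\infty$.

If $d\ge3$, then $D\ge M(\log M)^2$. The hypothesis of (b) and part (a) give $\|u\|_\infty\le1$ for small $c$, and (b) follows.

For $d\le2$, we first show that
$$\|u\|_{2r}^2\le(2r)^dM^{1-1/r}\|u\|_2^2\qquad(r=1,2,\ldots).\tag{S1.2}$$
We use a classical coefficient argument; see Burbea (1987). Write $u(x)=\sum_{\sigma\in\{\pm1\}^d}g(\sigma_1x_1,\ldots,\sigma_dx_d)$, where $g(x)=\sum_{k\in\mathbb N_0^d}g_ke^{\pi\mathrm ik\cdot x}$ and $|g_k|^2\le2^{-d}\hat u(k)^2$. Norms of $g$ refer to the uniform distribution on $[-1,1]^d$.

Let $b_k$ be the Taylor coefficients of $\prod_{j=1}^d(1-t_j)^{-1/r}$. Their $r$-fold convolution is identically one. Cauchy–Schwarz, applied to each coefficient of $g^r$, therefore gives
$$\|g\|_{2r}^{2r}=\|g^r\|_2^2\le\Big(\sum_k|g_k|^2/b_k\Big)^r.$$
In one variable, for $k\ge1$,
$$b_k=\frac1{rk}\prod_{j=1}^{k-1}\Big(1+\frac1{rj}\Big)\ge\frac1{rk}\prod_{j=1}^{k-1}\Big(1+\frac1j\Big)^{1/r}=\frac{k^{1/r-1}}r.$$
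Thus $\|u\|_{2r}^2\le4^d\|g\|_{2r}^2\le(2r)^d\sum_k[k]^{1-1/r}\hat u(k)^2$. Jensen's inequality and (4.1) yield (S1.2).

For $d\le2$, (S1.2) implies $\int u^{2r}/(2r)!\le M^{-1}(e^2M\|u\|_2^2)^r$. The hypothesis of (b) now reads $M\|u\|_2^2\le c^2$, so summing over $r\ge1$ completes the proof. ∎

## S2 Proof of Lemma 1

Put $\gamma=9^{-d}/16$, and let $v$ be the largest power of two not exceeding $24^{-d}/(4M)$. Let $\mathcal R$ be the family of all dyadic boxes of volume $v$, of every shape. Then
$$v\asymp M^{-1},\qquad |\mathcal R|\le CM^2,\qquad Dv\ge c\log M.\tag{S2.1}$$
Call a measurable set $F$ *thin* if $|F\cap R|\le\gamma v$ for all $R\in\mathcal R$.

**Lemma S2.** *If $F$ is thin and $\mathcal V$ has bandwidth $M$, then $\int_Fu^2\le\frac12\|u\|_2^2$ for all $u\in\mathcal V$.*

*Proof.* Let $h$ range over the orthonormal tensor product Haar basis, and let $R(h)$ be its supporting box. For a bounded $\rho\ge0$, write $\rho_R$ for its average on $R$. We claim that
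$$\int u^2\rho^{1/2}\le3^d\sum_h\langle u,h\rangle^2\rho_{R(h)}^{1/2}.\tag{S2.2}$$
This is a weighted square function inequality of the type studied by Chang, Wilson and Wolff (1985) and Wilson (2008). We give a direct proof.

Let $d=1$. On the two halves of a dyadic interval $I$, write the averages of $u$ and $\rho$ as $s\pm a$ and $\rho_I(1\pm t)$, with $|t|\le1$. Then $|I|a^2=\langle u,h_I\rangle^2$. Write $(1\pm t)^{1/2}=\alpha\pm\beta$, so that $\alpha^2+\beta^2=1$. We have
$$\frac12\sum_\pm(s\pm a)^2(1\pm t)^{1/2}=\alpha(s^2+a^2)+2\beta sa\le\{(s^2+a^2)^2+4s^2a^2\}^{1/2}\le s^2+3a^2.$$
Multiply by $|I|\rho_I^{1/2}$ and telescope over the dyadic tree. Martingale convergence and Fatou's lemma give (S2.2) for $d=1$. For general $d$, apply this in the first coordinate. Each resulting term has the same form in the remaining coordinates, with $\rho$ replaced by its average over $I$. Induction proves (S2.2).

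Next, we claim that
$$\sum_h|R(h)|^{-1}\langle u,h\rangle^2\le8^d\sum_k[k]\hat u(k)^2\le8^dM\|u\|_2^2.\tag{S2.3}$$
For $d=1$, split the cosine series at frequency $2^j$. Poincaré's inequality for the low frequencies and Bessel's inequality for the high ones give
$$\sum_{|I|=2^{-j}}\langle u,h_I\rangle^2\le2\sum_k\min(1,k^24^{-j})\hat u(k)^2.$$
Since $\sum_{j\ge0}2^j\min(1,k^24^{-j})\le4k$, the first inequality in (S2.3) follows. It extends to all $d$ coordinate by coordinate. The second follows from (4.1) and Cauchy–Schwarz.

Take $\rho=1_F$ in (S2.2). Every dyadic box of volume at least $v$ is a disjoint union of members of $\mathcal R$, so $\rho_R\le\gamma$ for such boxes. For smaller boxes, use $\rho_R^{1/2}\le1\le v/|R|$ and (S2.3). Therefore
$$\int_Fu^2\le3^d(\gamma^{1/2}+8^dvM)\|u\|_2^2\le\tfrac12\|u\|_2^2.\qquad∎$$

*Proof of Lemma 1.* Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Define $\kappa_z\in\mathcal V$ by $\langle u,\kappa_z\rangle=u(z)$ for $u\in\mathcal V$. By Lemma S1(a), $\|\kappa_z\|_2^2\le C_1D$. Put $a=T(nD)^{1/2}$, where $T\ge T_0$ and $T_0\ge 2C_1$ is a sufficiently large constant.

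*Step 1: construction.* We define random functions $G_0=0,G_1,\ldots,G_n$. The idea of freezing coordinates that reach a boundary is borrowed from discrepancy algorithms (Lovett and Meka, 2015). Let
$$F_j=\{x:|G_j(x)|\ge a\},\qquad \tau=\min\Big\{j:\int_RG_j^2>\gamma a^2v\text{ for some }R\in\mathcal R\Big\},$$
with $\min\emptyset=\infty$. The event $\{j\le\tau\}$ is determined by the first $j-1$ observations and signs. On this event, $F_{j-1}$ is thin by Markov's inequality. By Lemma S2, the self-adjoint operator $S_ju=\Pi(1_{F_{j-1}^c}u)$ on $\mathcal V$ then has spectrum in $[1/2,1]$. Set
$$g_j=1_{F_{j-1}^c}S_j^{-1}\kappa_{z_j}\quad(j\le\tau),\qquad g_j=0\quad(j>\tau),\qquad G_j=G_{j-1}+\eta_jg_j.$$
For $j\le\tau$ and $u\in\mathcal V$, we have $\langle u,g_j\rangle=u(z_j)$. Moreover,
$$\|g_j\|_2^2\le4C_1D,\qquad\|g_j\|_\infty\le2C_1D\le a.$$
Since $g_j$ vanishes on $F_{j-1}$, it follows that $\|G_j\|_\infty\le2a$ for all $j$. If $\tau>n$, then $\sum_j\eta_ju(z_j)=\langle u,G_n\rangle$ on $\mathcal V$. Consequently,
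$$\operatorname{pr}(Z_n>2a)\le\operatorname{pr}(\tau\le n).\tag{S2.4}$$

*Step 2: decomposition on one box.* Fix $R\in\mathcal R$. Put $q_j=\int_Rg_j^2$ and
$$u_j=S_j^{-1}\Pi(1_{R\setminus F_{j-1}}G_{j-1})\quad(j\le\tau),\qquad u_j=0\quad(j>\tau).$$
The function $u_j\in\mathcal V$ is determined by the past, and $\|u_j\|_2\le2av^{1/2}$. Self-adjointness gives $\int_RG_{j-1}g_j=u_j(z_j)$. Hence
$$\int_RG_j^2=\sum_{i\le j}q_i+2\sum_{i\le j}\eta_iu_i(z_i).\tag{S2.5}$$
Let $E_{j-1}$ denote expectation given the past.

*Step 3: the quadratic term.* We have $0\le q_j\le4C_1D$. Since $(S_j^{-1}\kappa_z)(x)=(S_j^{-1}\kappa_x)(z)$, on $\{j\le\tau\}$ we obtain
$$E_{j-1}q_j\le\overline f\int_R\|S_j^{-1}\kappa_x\|_2^2\,dx\le4C_1\overline fDv.$$
Using $e^t\le1+2t$ on $[0,1]$ gives $E\exp\{\sum_{j\le n}q_j/(4C_1D)\}\le\exp(2\overline fnv)$. By $n\ge D$ and (S2.1),
$$\operatorname{pr}\Big(\sum_{j\le n}q_j>\frac{\gamma a^2v}2\Big)\le\exp\Big\{-nv\Big(\frac{\gamma T^2}{8C_1}-2\overline f\Big)\Big\}\le M^{-cT^2}.\tag{S2.6}$$

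*Step 4: the martingale term.* Put $\lambda=T^{1/2}(\log M)/(a^2v)$. Then
$$\|\lambda u_j\|_2\le\frac{2\log M}{(TnDv)^{1/2}}\le CT^{-1/2}M^{1/2}D^{-1}\log M.$$
Lemma S1(b) applies when $T_0$ is large. Together with (S2.1), it gives
$$E_{j-1}e^{\lambda\eta_ju_j(z_j)}\le1+\overline f\int\{\cosh(\lambda u_j)-1\}\le1+\frac{C(\log M)^2}{nDv}\le\exp\Big(\frac{C\log M}n\Big).$$
Doob's maximal inequality now yields
$$\operatorname{pr}\Big\{\max_{j\le n}\sum_{i\le j}\eta_iu_i(z_i)>\frac{\gamma a^2v}4\Big\}\le M^{C-\gamma\sqrt T/4}.\tag{S2.7}$$

*Step 5: conclusion.* If $\tau\le n$, then (S2.5) shows that the event in (S2.6) or (S2.7) occurs for some $R$. There are at most $CM^2$ boxes. After increasing $T_0$, (S2.4) therefore gives
$$\operatorname{pr}\{Z_n>2T(nD)^{1/2}\}\le M^{-c\sqrt T}\qquad(T\ge T_0).$$
Since $M\ge3$, a further increase of $T_0$ ensures $2\int_{T_0}^\infty M^{-c\sqrt T}dT\le M^{-1}$. The lemma follows with $C_0=2T_0$. ∎

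## S3 Proof of Theorem 1

Let $\Phi\ge0$ be convex and nondecreasing. We use three standard facts (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12).

- For independent random vectors $X_i$, $E\Phi(\|\sum(X_i-EX_i)\|)\le E\Phi(2\|\sum\eta_iX_i\|)$.
- Multiplying fixed vectors $b_i$ by scalars in $[-1,1]$ does not increase $E\Phi(\|\sum\eta_ib_i\|)$.
- For a bounded set of vectors $(t_i)$, $E\Phi(\sup_t|\sum\eta_i|t_i||)\le E\Phi(2\sup_t|\sum\eta_it_i|)$.

Both designs in A3 have nonpositively correlated indicators (Joag-Dev and Proschan, 1983).

Let $B'$ be an independent copy of $B$ given the population. Put $\sigma_i=\delta_{B,i}-\delta_{B',i}$ and $U=B\triangle B'$, and condition on $U$ and $B\cap B'$. Under Poisson sampling, the $\sigma_i$, $i\in U$, are independent uniform signs. Under rejective sampling, a sample $s$ has probability proportional to $\prod_{i\in s}p_i/(1-p_i)$, so the signs are uniform subject to summing to zero. They can then be generated by choosing a uniform perfect matching of $U$ and giving each pair opposite signs, independently across pairs.

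Finally, let $B^+$ include each unit independently with probability $C_{B,2}n_B/N$, independently of the population.

**Lemma S3.** *Condition on the population, and let $N$ be large. For every nonnegative increasing set function $\varphi$,*
$$E\varphi(B)\le3E\varphi(B^+).\tag{S3.1}$$
*For any vectors $b_i$ in a normed space,*
$$E\Phi\Big(\Big\|\sum_i(\delta_{B,i}-\pi_{B,i})b_i\Big\|\Big)\le3E\Phi\Big(4\Big\|\sum_{i\in B^+}\eta_ib_i\Big\|\Big).\tag{S3.2}$$

*Proof.* A Poisson sample $B_0$ with probabilities $p_i$ can be coupled to lie inside $B^+$. By Efron's (1965) theorem, $E\{\varphi(B_0)\mid|B_0|=j\}$ is nondecreasing in $j$. The Berry–Esseen inequality gives $\operatorname{pr}(|B_0|\ge n_B)\ge1/3$ for large $N$. These facts prove (S3.1) for both designs.

Put $\varphi_t(s)=E_\eta\Phi(t\|\sum_{i\in s}\eta_ib_i\|)$, which is increasing in $s$. By Jensen's inequality, the left side of (S3.2) is at most $E\Phi(\|\sum\sigma_ib_i\|)$. This is at most $E\varphi_2(B\cup B')$. In the rejective case, that bound follows by separating the first and second members of the pairs and using convexity. Convexity also gives $\varphi_2(B\cup B')\le\{\varphi_4(B)+\varphi_4(B')\}/2$. Now apply (S3.1). ∎

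*Proof of Theorem 1(a).* All suprema below are over $u\in\mathcal V$ with $\|u\|_1\le1$. Put
$$W=\sup_u\Big|\frac1N\sum_i\Big(\frac{\delta_{B,i}}{\pi_{B,i}}-1\Big)u(x_i)\Big|,\qquad n=\lceil D+2C_{B,2}n_B\rceil,$$
and take $\Phi(t)=\{t-C_0(nD)^{1/2}\}_+$. Given $B^+$, its auxiliaries are independent with density $f$. Also, $(N\pi_{B,i})^{-1}\le(C_{B,1}n_B)^{-1}$, the quantity $E\Phi(Z_j)$ increases in $j$, and $Z_j\le jC_1D$. Hence (S3.2), contraction and Lemma 1 give
$$E\Phi(C_{B,1}n_BW/4)\le3M^{-1}(nD)^{1/2}+3C_1D\,E\big(|B^+|1_{|B^+|>n}\big).$$
The last term tends to zero by Chernoff's inequality. By Markov's inequality, $W\le C(nD)^{1/2}/n_B$ with probability tending to one.

Symmetrization, contraction and Lemma 1 with $N$ points show that both
$$\sup_u\Big|\frac1N\sum_i(\delta_{A,i}w_i^\star-1)u(x_i)\Big|\quad\text{and}\quad\sup_u\Big|\frac1N\sum_{i\in A}|u(x_i)|-\int|u|\pi_Af\Big|$$
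have expectation at most $C(D/N)^{1/2}=o\{(D/n_B)^{1/2}\}$. In particular, with probability tending to one,
$$c\|u\|_1\le\frac1N\sum_{i\in A}|u(x_i)|\le C\|u\|_1\qquad(u\in\mathcal V).\tag{S3.3}$$

Define $\ell(u)=N^{-1}\{\sum_B\pi_{B,i}^{-1}u(x_i)-\sum_Aw_i^\star u(x_i)\}$. With probability tending to one, the preceding bounds give
$$|\ell(u)|\le\frac bN\sum_{i\in A}|u(x_i)|\quad(u\in\mathcal V),\qquad b=C\{(D/n_B)^{1/2}+D/n_B\}.$$
By the Hahn–Banach theorem in $\ell_1(A)$, there are $t_i\in[-b,b]$ with $\ell(u)=N^{-1}\sum_At_iu(x_i)$ on $\mathcal V$. The weights $w_i^\star+t_i$ calibrate $\mathcal V$. ∎

*Proof of Theorem 1(b).* Put $\Psi=(\psi_1,\ldots,\psi_L)^{\mathrm T}$ and $X=(\ell(\psi_1),\ldots,\ell(\psi_L))^{\mathrm T}$. Since $\|u\|_1\le\|u\|_2$, (S3.3) implies $|X|\le C\Delta(\mathcal V_L)$ with probability tending to one. Define $X'$ by replacing $B$ with $B'$. The two vectors are independent and identically distributed given the population and $A$, so
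$$\operatorname{pr}(|X|\le t)^2\le\operatorname{pr}(|X-X'|\le2t).\tag{S3.4}$$
With $b_i=\Psi(x_i)/(N\pi_{B,i})$,
$$|X-X'|^2=\sum_{i\in U}|b_i|^2+\sum_{i\ne j}\sigma_i\sigma_jb_i^{\mathrm T}b_j.\tag{S3.5}$$

By Lemma S1(a) and (4.2), $|\Psi|^2/L$ is bounded. Its mean under $f$ is at least $\underline f$. Chebyshev's inequality, applied first to the population and then to $B$, gives $\sum_B|\Psi(x_i)|^2\ge cn_BL$ with probability tending to one. Also, $E|B\cap B'|\le Cn_B^2/N=o(n_B)$. Thus the first sum in (S3.5) is at least $cL/n_B$ with probability tending to one.

Put $Q^2=\sum_{i,j\in U,\,i\ne j}(b_i^{\mathrm T}b_j)^2$. Given the population, $U$ and $B\cap B'$, the second sum in (S3.5) has mean absolute value at most $CQ$. For independent signs, this follows from its second moment. For matched signs, the terms joining different pairs have second moment at most $8Q^2$. When $U\neq\emptyset$, the terms within pairs have mean absolute sum at most
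$$(|U|-1)^{-1}\sum_{i,j\in U,\,i\ne j}|b_i^{\mathrm T}b_j|\le\sqrt2\,Q.$$
Given the population, $\operatorname{pr}(i,j\in U)\le C(n_B/N)^2$ for $i\ne j$. Moreover, $E\{\Psi(x_i)^{\mathrm T}\Psi(x_j)\}^2\le\overline f^{\,2}L$. Hence $EQ^2\le CL/n_B^2$, and the second sum is $o_p(L/n_B)$. Equations (S3.4) and (S3.5) complete the proof. ∎

## S4 Proof of Theorem 2

By A4, $\mathcal W_L$ is nonempty whenever $\Delta(\mathcal V_L)$ is below a fixed positive constant. Both lower bounds on $L^\star$ therefore follow from Theorem 1(a) and (4.2). Conversely, $\mathcal W_L\ne\emptyset$ implies $\Delta(\mathcal V_L)\le\overline w-\underline w$. Theorem 1(b) then gives the upper bound for $d\ge2$.

It remains to prove the upper bound for $d=1$. We use a gap in the reference sample, a familiar obstruction in random sampling (Bass and Gröchenig, 2004). Let $L=\lceil Tn_B/\log n_B\rceil$ for a fixed $T$. The constants below do not depend on $T$.

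Partition $[0,1]$ into $J=\lceil C_2n_B/\log n_B\rceil$ equal intervals. Consider $\lceil2C_{B,2}n_B\rceil$ independent points with density $f$. If $C_2$ is large, each interval is empty with probability at least $n_B^{-1/2}$, and these events are negatively correlated. By Chebyshev's and Chernoff's inequalities, the following hold with probability tending to one:

- some interval inside $[1/3,2/3]$ is empty;
- every interval contains at most $C\log n_B$ points.

Failure of either property is an increasing event. They therefore hold for $B^+$, and then for $B$ by (S3.1), with probability tending to one. Let $z$ be the midpoint of such an empty interval.

Put $\omega=\mu_{L+1}^{-1/(2l)}\asymp L$ and $s=\lceil\sqrt L\rceil$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, $\chi=1$ on $[1/4,3/4]$, and $\|\chi^{(j)}\|_\infty\le(Cs)^j$ for $j\le2ls$. It is obtained by convolving $1_{[1/8,7/8]}$ with $2ls$ copies of a smooth probability density scaled to width $c/s$. Define
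$$\phi(x)=\chi(x)\,\omega\Big[\frac{\sin\{\omega(x-z)/4\}}{\omega(x-z)/4}\Big]^2.$$
The factor multiplying $\chi$ has exponential type $\omega/2$. For large $L$, Bernstein's inequality and Leibniz's rule give
$$\|\phi^{(2ls)}\|_2\le\omega(\omega/2+Cs)^{2ls}\le\omega(2\omega/3)^{2ls}.$$
Because $\phi$ has compact support in $(0,1)$,
$$\langle\phi,\psi_j\rangle=\mu_j\langle\phi,\psi_j\rangle_{\mathcal H}=(-1)^l\mu_j\langle\phi^{(2l)},\psi_j\rangle.$$
Let $\Pi_L$ be the projection onto $\mathcal V_L$. Iterating this identity $s$ times yields
$$\|\phi-\Pi_L\phi\|_\infty\le C\|\phi-\Pi_L\phi\|_{\mathcal H}\le C\mu_{L+1}^{s-1/2}\|\phi^{(2ls)}\|_2\le C\omega^{l+1}(2/3)^{2ls}\to0.$$
If $\mathcal W_L\ne\emptyset$, applying (2.1) to $\Pi_L\phi$ gives
$$\frac{\underline w}N\sum_{i\in A}\phi(x_i)\le\frac1N\sum_{i\in B}\pi_{B,i}^{-1}\phi(x_i)+o_p(1).\tag{S4.1}$$

We have $\phi\ge\omega/2$ within distance $1/\omega$ of $z$. Since $N/(\omega\log n_B)\to\infty$, Chernoff's inequality shows that all of the at most $J$ possible neighborhoods contain at least $cN/\omega$ units of $A$, with probability tending to one. The left side of (S4.1) is then at least $c$.

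On the other hand, $\phi(x)\le16/\{\omega(x-z)^2\}$. The sum on the right side is thus at most
$$\frac{C\log n_B}{n_B}\sum_{j\ge1}\frac{J^2}{\omega j^2}\le\frac{CJ}\omega\le\frac CT.$$
For large $T$, this contradicts (S4.1). Hence $\operatorname{pr}(\mathcal W_L\ne\emptyset)\to0$. ∎

## S5 Proofs of the corollaries

*Proof of Corollary 1.* The event $\mathcal W_L\ne\emptyset$ has probability tending to one and does not depend on the errors. On this event, (2.1) shows that the remainder equals
$$\frac1N\sum_i(\delta_{A,i}\hat w_i-1)\epsilon_i+\frac1N\sum_i\Big(\delta_{A,i}\hat w_i-\frac{\delta_{B,i}}{\pi_{B,i}}\Big)(m-\Pi_Lm)(x_i).$$
Given the auxiliaries and samples, the first term is centered with variance $O(N^{-1})$. The second has mean absolute value at most
$$(\overline w+1)\overline f\,\|m-\Pi_Lm\|_2\le C\mu_{L+1}^{1/2}\|m\|_{\mathcal H}.$$
The eigenvalue estimate in Section S1 completes the proof. ∎

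*Proof of Corollary 2.* Apply $\sum_k[k]^2\hat u(k)^2\le\|u\|_2^2+\|u'\|_2^2$ in each coordinate, and then use Parseval's identity. This shows that the real polynomials with frequencies in $\Gamma_M$ have bandwidth $CM$, for some $C\ge1$. By (S1.1), the corresponding $D$ satisfies $D\asymp|\Gamma_M|$.

Let $W$ be the supremum of $|\sum_j\{|u(z_j)|-\|u\|_1\}|$ over these polynomials with $\|u\|_1\le1$. Symmetrization and contraction give $E\Phi(W/4)\le E\Phi(Z_n)$ for $\Phi(t)=\{t-C_0(nD)^{1/2}\}_+$. By Lemma 1 and Markov's inequality,
$$\operatorname{pr}\{W>4(C_0+1)(nD)^{1/2}\}\le1/M.$$
This proves the assertion for real $u$ when $C(d)$ is large. The complex case follows on the same event from the identity $|u|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\theta}u)|\,d\theta$. ∎
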